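\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\inner}[2]{\langle #1 \!\mid\! #2 \rangle}
\newcommand{\T}{\mathrm{MM}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Subcubic Matrix Multiplication from 3-Designs with Positive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
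\maketitle

\begin{abstract}
Grochow and Moore derived Strassen's algorithm from a 2-design, and asked whether $t$-designs with $t>2$ can help to construct efficient matrix multiplication algorithms. We show that 3-designs of subspaces can. Such a design in $\C^n$, if its subspaces do not have dimension $n/2$, multiplies $\lfloor n/3\rfloor\times\lfloor n/3\rfloor$ matrices with one multiplication per subspace. Our main result is that these designs can have subcubic size, with all weights positive. For each prime power $q\ge3$ and each $0<j<q$, as $n$ runs over the powers of $q$, we construct a 3-design of $O(n^{3-\delta})$ subspaces of dimension $jn/q$, where $\delta=q^{-10}$. We get better exponents, and equal weights, for sets of unit vectors in $\C^n\otimes\C^k$ whose reduced density matrices have the right moments up to order three. If $k\ge Cn$ for a large constant $C$, the Cohn--Umans method yields such designs of size $O(n^{2.41})$. If $k$ is large enough in terms of $n$, their minimum size is within a constant factor of the tensor rank of $n\times n$ matrix multiplication.
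\end{abstract}

\section{Introduction}

The exponent $\omega$ of matrix multiplication is the infimum of those $\tau$ for which two $n\times n$ matrices can be multiplied with $O(n^\tau)$ operations. Strassen~\cite{strassen} proved that $\omega<3$, and over $\C$ it is now known that $\omega\le 9/4$~\cite{openai}. The algorithms behind such bounds are put together by recursion and by long chains of reductions. It would be pleasant if a fast algorithm could instead be read off from one natural geometric object.

Grochow and Moore~\cite{GM17} did this for $2\times2$ matrices. They showed that Strassen's seven products come from the corners of an equilateral triangle, and that all one needs to know about the triangle is that it is a 2-design: its first two moments agree with those of the circle. In dimension $n$ the same argument gives $n^3-n+1$ products, and no other 2-design does better in their construction. They asked whether designs of higher strength could make more terms cancel, and so lead to efficient algorithms~\cite[Question~4.1]{GM17}.

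In this paper we give a positive answer, using designs whose points are subspaces. Suppose that the rank-$k$ orthogonal projections $P_1,\dotsc,P_s$ on $\C^n$, with weights $w_i>0$, have the same first three moments as a uniformly random one. Then every traceless matrix $A$ satisfies
\begin{equation}\label{eq:identity}
\sum_{i=1}^s w_i\,(\tr AP_i)^3=\gamma\tr A^3 ,
\end{equation}
where $\gamma\ne0$ unless $k=n/2$. This one line is a matrix multiplication algorithm with $s$ products (Theorem~\ref{thm:algorithm}). The real question is how small $s$ can be. For lines, $k=1$, it is always $\Omega(n^3)$. One might expect the same for larger subspaces, because fast algorithms depend on cancellation, while the weights and the projections in~\eqref{eq:identity} are all positive.

We show that this expectation is wrong. If $n$ is a power of a fixed prime power $q\ge3$, and $k$ is a multiple of $n/q$, then $O(n^{3-\delta})$ subspaces suffice, with $\delta=q^{-10}$ (Theorem~\ref{thm:main}). The construction uses no recursion and no earlier fast algorithm. It cuts $\F_q^\nu$ into parabolas, puts a small random projection on each one, and lets many parabolas share the same random choices.

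We then return to unit vectors, with equal weights, as in~\cite{GM17}. We take the vectors in $\C^n\otimes\C^k$, and test them only against polynomials of degree at most three in the reduced density matrix on $\C^n$. These designs also give algorithms, and now there is a converse (Theorem~\ref{thm:states}). Once $k$ is large enough in terms of $n$, the smallest design and the shortest algorithm have the same size up to a constant factor. Already for $k\ge Cn$, with $C$ a large constant, there are designs of size $O(n^{2.41})$.

None of this improves the bound on $\omega$, and our $\delta$ is tiny. We also leave open the exact growth rate of the smallest designs of subspaces.

\subsection{Other constructions of designs}

Designs in Grassmannians were introduced by Bachoc, Coulangeon, and Nebe~\cite{BCN}, and in the complex case by Roy~\cite{roy}. With weights they are also called cubature formulas; see the survey~\cite{BEGP}. The standard dimension count gives a lower bound of order $n^2$ on the size of a 3-design, and Carath\'eodory's theorem gives an upper bound of order $n^6$. When $n$ is a power of two, the Clifford group is a unitary 3-design~\cite{webb,zhu}, and its orbits give designs of size $O(n^2)$ for $k=n/2$ and $O(n^4)$ for $k=n/4$. The first of these has $\gamma=0$ and yields no algorithm. We know of no earlier construction of subcubic size with $\gamma\neq0$.

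Designs of density matrices were studied by Czartowski, Goyeneche, Grassl, and \.Zyczkowski~\cite{CGGZ}, who obtain them from designs of pure states or of unitaries. Dillon~\cite{dillon} studies spherical designs in our regime, where the strength is fixed and the dimension grows. There, too, positivity of the weights is a serious constraint. Both he and Kuperberg~\cite{kuperberg} shrink product distributions by using limited independence, as we do in Lemma~\ref{lem:behrend}.

\subsection{Related work}

That the cubic form $\tr A^3$ captures $\omega$ was shown by Chiantini, Hauenstein, Ikenmeyer, Landsberg, and Ottaviani~\cite{CHILO}, and Theorem~\ref{thm:algorithm} is a short step from their observation. Computing several disjoint products in one multiplication, and arranging for the cross terms to cancel, goes back to Pan's trilinear aggregation~\cite{pan}. The incomparable sets of coordinates in Lemma~\ref{lem:share} resemble those in~\cite{CW,CKSU}. In those methods the cross terms are corrected by extra products, or removed by discarding variables. We can do neither, since every term has to be an orthogonal projection with a positive weight.

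Grochow and Moore also asked how designs are related to the group-theoretic approach of Cohn and Umans~\cite{CU}. Theorem~\ref{thm:states} gives one relation: under a size condition, the simultaneous triple product constructions of~\cite{CKSU} in abelian groups turn into designs with the same exponent. The recursion there is the familiar one behind Sch\"onhage's asymptotic sum inequality~\cite{schonhage}. What we add is control of the operator norms of the factors. For other algorithms built from symmetry, see~\cite{GM16}.

\section{Complexity, subspaces, and designs}

We work over $\C$, and refer to~\cite{BCS} for tensor rank. Write $\inner{A}{X}=\tr A^\dagger X$ and $|X|^2=\inner XX$, and write $\|X\|$ for the operator norm. The matrix multiplication tensor is
\[
\T_n=\sum_{a,b,c}e_{ab}\otimes e_{bc}\otimes e_{ca}\,,\qquad\text{so that}\qquad \inner{\T_n}{X\otimes Y\otimes Z}=\tr XYZ\,.
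\]
Its tensor rank $R(\T_n)$ is at least $n^2$, and equals $n^{\omega+o(1)}$.

Let $\Gr(k,n)$ be the set of rank-$k$ orthogonal projections on $\C^n$, where $0<k<n$. A \emph{$t$-design} in $\Gr(k,n)$ is a finitely supported probability distribution under which $\E P^{\otimes r}$, for each $r\le t$, is the same as under the uniform distribution. Its \emph{size} is the size of its support. Thus the weights are positive, but need not be equal. Note that we count degree in the entries of $P$. When $P=\ket v\bra v$, a 3-design concerns polynomials of degree six in $v$.

Let $n\ge3$ and $p=k/n$. For uniformly random $P$, the entry $P_{11}$ has the beta distribution with parameters $k$ and $n-k$, so
\begin{equation}\label{eq:beta}
\E(P_{11}-p)^2=\frac{p(1-p)}{n+1}\,,\qquad \E(P_{11}-p)^3=\frac{2p(1-p)(1-2p)}{(n+1)(n+2)}\,.
\end{equation}
On traceless matrices, the only conjugation-invariant forms of degrees two and three are the multiples of $\tr A^2$ and $\tr A^3$. Testing on $A=e_{11}-\id/n$ determines the constants: for all traceless $A$,
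\begin{equation}\label{eq:haar}
\E(\tr AP)^2=\frac{p(1-p)n}{n^2-1}\tr A^2\,,\qquad
\E(\tr AP)^3=\gamma\tr A^3\,,\qquad \gamma=\frac{2p(1-p)(1-2p)n^2}{(n^2-1)(n^2-4)}\,.
\end{equation}
This proves~\eqref{eq:identity}, and an algorithm follows at once.

\begin{theorem}\label{thm:algorithm}
Let $n\ge3$, $k\ne n/2$, and $m=\lfloor n/3\rfloor$. If $\Gr(k,n)$ has a 3-design of size $s$, then $R(\T_m)\le s$. Moreover, $s\ge m^3/k$.
\end{theorem}

\begin{proof}
Choose three disjoint blocks of $m$ coordinates. Let $A$ have the matrices $X,Y,Z$ in the block positions $(1,2),(2,3),(3,1)$, and zeros elsewhere. Then $\tr A=0$ and $\tr A^3=3\tr XYZ$. Write $P^{ab}$ for the blocks of $P$. The part of~\eqref{eq:identity} that is linear in each of $X,Y,Z$ reads
\begin{equation}\label{eq:algorithm}
\tr XYZ=\frac2\gamma\sum_{i=1}^s w_i\,(\tr XP_i^{21})(\tr YP_i^{32})(\tr ZP_i^{13})\,,
\end{equation}
which is a decomposition of $\T_m$ with $s$ terms.

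Now view a tensor as an $m^3\times m^3$ matrix. Index its rows by the column of the first factor together with the entry of the third, and its columns by the row of the first factor together with the entry of the second. Then $\T_m$ is a permutation matrix, while each term of~\eqref{eq:algorithm} has rank at most $k$.
\end{proof}

This tells us where to look. To save a power of $n$, the dimension $k$ must be at least a power of $n$. The strength must be exactly three, because a 4-design has at least as many points as there are linearly independent quadratic polynomials on $\Gr(k,n)$, and there are $\Omega(n^4)$ of these~\cite{roy}. Our main theorem says that in the remaining case there is something to find.

\begin{theorem}\label{thm:main}
Fix a prime power $q\ge3$ and an integer $0<j<q$, and let $\delta=q^{-10}$. As $n$ runs over the powers of $q$, there is a 3-design in $\Gr(jn/q,n)$ of size $O(n^{3-\delta})$.
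\end{theorem}

For $j\ne q/2$, then, the single identity~\eqref{eq:algorithm} multiplies $m\times m$ matrices with $O(m^{3-\delta})$ products.

\section{Small designs from parabolas}

This section proves Theorem~\ref{thm:main}. Replacing $P$ by $\id-P$, we may assume that $j\le q/2$. Put $p=j/q$, $n=q^\nu$, and $k=pn$. Write $\F=\F_q$ and $e(x)=e^{2\pi ix}$, and index the coordinates of $\C^n$ by $\F^\nu$. All asymptotics are for fixed $q$ and large $n$.

We first show that a distribution with a modest amount of symmetry has only two conditions left to satisfy. Call a distribution on $\Gr(k,n)$ \emph{monomially invariant} if $\E P^{\otimes r}$, for $r\le3$, is unchanged when $P$ is conjugated by a permutation matrix or a diagonal unitary matrix.

\begin{lemma}\label{lem:two}
A monomially invariant distribution on $\Gr(k,n)$ that satisfies~\eqref{eq:beta} has the same moments up to order three as the uniform distribution.
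\end{lemma}

\begin{proof}
Let $\langle f\rangle$ be the difference between the expectations of $f$ under the two distributions. Put $d_a=P_{aa}$ and $y_{ab}=|P_{ab}|^2$. By invariance under diagonal unitaries, we need only consider products of the $d_a$, the $y_{ab}$, and the triangles $P_{ab}P_{bc}P_{ca}$. By invariance under permutations, the names of the indices do not matter.

The identity $\sum_a d_a=k$ gives $\langle d_1\rangle=0$, and then~\eqref{eq:beta} gives $\langle d_1^2\rangle=\langle d_1^3\rangle=0$. Multiplying the same identity by $d_1$, $d_1^2$, and $d_1d_2$ in turn gives
\[
\langle d_1d_2\rangle=\langle d_1^2d_2\rangle=\langle d_1d_2d_3\rangle=0\,.
\]
Since $P^2=P$, we have $\sum_{b\ne1}y_{1b}=d_1-d_1^2$, and so $\langle y_{12}\rangle=\langle y_{12}d_1\rangle=0$. Multiplying $\sum_a d_a=k$ by $y_{12}$ now gives $\langle y_{12}d_3\rangle=0$. Finally, $(P^2)_{12}P_{21}=y_{12}$ says that
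\[
y_{12}(d_1+d_2)+\sum_{b>2}P_{1b}P_{b2}P_{21}=y_{12}\,,
\]
so $\langle P_{13}P_{32}P_{21}\rangle=0$.
\end{proof}

\subsection{The building block}

Our projections will be direct sums of $q\times q$ blocks. Index the rows and columns of a block by $\F$. Let $Q$ be a rank-$j$ projection, and let $U$ be a unitary matrix whose entries all have modulus $q^{-1/2}$. For $\theta=(\alpha,\beta)$ in the torus $\Theta=(\R/\Z)^{\F}\times(\R/\Z)^{\F}$, put
\[
Y(\theta)=WQW^\dagger-p\id\,,\qquad W=\operatorname{diag}\big(e(\alpha_x)\big)\;U\operatorname{diag}\big(e(\beta_u)\big)\,.
\]
Thus $Y(\theta)+p\id$ is a rank-$j$ projection. When we expand its $(x,x)$ entry, the terms that do not depend on $\theta$ add up to $(\tr Q)/q=p$. Hence
\begin{equation}\label{eq:entries}
Y(\theta)_{xy}=\sum_{u,v:\ x\ne y\text{ or }u\ne v}U_{xu}Q_{uv}U_{yv}^*\;e(\alpha_x-\alpha_y+\beta_u-\beta_v)\,.
\end{equation}
So $Y$ is a linear combination of characters $e(\xi\cdot\theta)$ with $\xi\in\{-1,0,1\}^{2q}$ and $\xi\ne0$. We call such a function of $\theta$ \emph{simple}.

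For uniformly random $\theta$, equation~\eqref{eq:entries} gives
\[
\E Y_{xx}^2=\frac1{q^2}\sum_{u\ne v}|Q_{uv}|^2\,,\qquad \E Y_{xx}^3=\frac2{q^3}\sum_{u,v,w\text{ distinct}}Q_{uv}Q_{vw}Q_{wu}\,.
\]
For $h=1,2,3$, let $Q_h$ be the direct sum of the $h\times h$ matrix with all entries $1/h$ and a diagonal projection of rank $j-1$. There is room for this, since $j\le q-2$. The pairs $(\E Y_{xx}^2,\E Y_{xx}^3)$ for $Q_1,Q_2,Q_3$ are
\[
(0,0)\,,\qquad \Big(\frac1{2q^2},0\Big)\,,\qquad\Big(\frac2{3q^2},\frac4{9q^3}\Big)\,.
\]
In~\eqref{eq:beta} the first quantity is positive and of order $1/n$, and the second is nonnegative and $O(1/n^2)$. So for large $n$ we can choose $Q$ at random from $Q_1,Q_2,Q_3$ in such a way that $Y_{xx}$ has exactly the two moments in~\eqref{eq:beta}. We take $U$ to be a Fourier matrix with its rows permuted uniformly at random.

For an injective map $\phi\colon\F\to\F^\nu$, let $Y_\phi$ be the $n\times n$ matrix obtained by placing $Y$ on the image of $\phi$. We use two kinds of maps:
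\[
\text{\emph{lines}}\ \ x\mapsto t+xa\ \ (a\ne0)\,,\qquad
\text{\emph{parabolas}}\ \ x\mapsto t+xa+x^2b\ \ (a,b\text{ linearly independent})\,.
\]
Let $\phi$ be a uniformly random line with probability $(q-2)/(n-2)$, and a uniformly random parabola otherwise. No three points of a parabola are collinear, and the affine group is transitive on non-collinear triples. Also, $(q-2)/(n-2)$ is the probability that three random distinct points are collinear. It follows that $\phi$ sends a uniformly random triple of distinct elements of $\F$ to a uniformly random triple of distinct points of $\F^\nu$.

Our goal is a distribution with small support on matrices $X$, with $X+p\id\in\Gr(k,n)$, such that
\begin{equation}\label{eq:goal}
\E X^{\otimes r}=\frac nq\,\E_{Q,U,\phi,\theta}Y_\phi(\theta)^{\otimes r}\qquad(r=1,2,3)\,.
\end{equation}
Any such distribution gives a 3-design. To see this, note that averaging over $\alpha$ kills every entry on the right except those whose row indices are a permutation of their column indices. The surviving entries involve at most three points, and the random choices of $U$ and $\phi$ make all triples of points alike. So $X+p\id$ is monomially invariant. Each point lies in the image of $\phi$ with probability $q/n$, so $X_{11}$ has the moments in~\eqref{eq:beta}, and Lemma~\ref{lem:two} applies.

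There are only $O(1)$ choices of $Q$ and $U$, so we fix them from now on. Say that a finite family $\Phi$ of injective maps \emph{costs at most $s$} if there is a distribution on at most $s$ matrices $X$, with $X+p\id\in\Gr(k,n)$, such that
\[
\E X^{\otimes r}=\frac nq\,\E_{\phi\in\Phi,\,\theta}Y_\phi(\theta)^{\otimes r}\qquad(r=1,2,3)\,.
\]
The cost of a disjoint union of families is at most the sum of their costs. It remains to bound the cost of the family of all lines and that of all parabolas.

\subsection{Sharing the angles}

If the images of some maps $\phi$ partition $\F^\nu$, we can give each block its own random $\theta$ and add up the blocks. The following lemma does this with few samples.

\begin{lemma}\label{lem:behrend}
There is a distribution on $(\theta_1,\dotsc,\theta_m)\in\Theta^m$, with support of size $m^{1+o(1)}$, such that for all simple matrix-valued functions $Z_1,\dotsc,Z_m$ and $r=1,2,3$,
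\[
\E\Big(\sum_{i=1}^m Z_i(\theta_i)\Big)^{\otimes r}=\sum_{i=1}^m\E_{\theta\in\Theta}Z_i(\theta)^{\otimes r}\,.
\]
\end{lemma}

\begin{proof}
Let $J=9^q$. Behrend's construction~\cite{behrend} (see also~\cite{ruzsa}) gives distinct positive integers $x_1,\dotsc,x_m$, all at most $m^{1+o(1)}$, with the following property: if $1\le a,b\le J$ and $ax_i+bx_{i'}=(a+b)x_{i''}$, then $i=i'=i''$. One takes integers whose digits are small enough to prevent carries, and whose digit vectors lie on one sphere.

Let $N=3J\max_i x_i+1$ and $\kappa=(1,3,\dotsc,3^{2q-1})$. Choose $\theta_0$ uniformly from $(\frac14\Z/\Z)^{2q}$ and $z$ uniformly from $\Z/N\Z$, and put $\theta_i=\theta_0+zx_i\kappa/N$. Consider
\[
\E\, e(\xi_1\cdot\theta_{i_1}+\dots+\xi_r\cdot\theta_{i_r})\,,
\]
where $r\le3$ and the $\xi_h\in\{-1,0,1\}^{2q}$ are nonzero. The average over $\theta_0$ vanishes unless $\sum_h\xi_h=0$. In that case the integers $a_h=\xi_h\cdot\kappa$ are nonzero, have absolute value at most $J$, and sum to zero. The average over $z$ then vanishes unless $\sum_ha_hx_{i_h}=0$, which forces all the $i_h$ to be equal. So the expectation is $1$ if the $i_h$ are all equal and $\sum_h\xi_h=0$, and is $0$ otherwise. This is what we need.
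\end{proof}

Thus a family whose images partition $\F^\nu$ costs at most $n^{1+o(1)}$. Now fix $a$ and $b$, with $b=0$ in the case of lines, and choose a hyperplane $H$ that contains $b$ but not $a$. As $t$ runs over any one coset of $H$, the images of the maps $x\mapsto t+xa+x^2b$ partition $\F^\nu$, because a point modulo $H$ determines $x$. So the $n$ maps with a given pair $(a,b)$ cost at most $n^{1+o(1)}$ in all. This already gives a design of size $n^{3+o(1)}$.

\subsection{Sharing the parabolas}

To go below $n^3$, we handle many pairs $(a,b)$ together. Let $\cA$ be the space of polynomials of degree at most two in a variable $T$ over $\F$. We view $f\in\cA^M$ as a map $\F\to\F^M$.

\begin{lemma}\label{lem:share}
Let $g=q^{10}$, $d\ge1$, and $M\ge2(g-1)d$. Put $K=g^d$ and $m=q^M$, and write $\F^\nu=\F^{10d+1}\times\F^M$. Let $\phi_l\colon\F\to\F^{10d+1}$, for $l\in\{1,\dotsc,g\}^d$, be $K$ injective maps whose images partition $\F^{10d+1}$. Then the family of all maps $(\phi_l,f)$ with $f\in\cA^M$ costs at most $q^{6d}m^{3+o(1)}$.
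\end{lemma}

Lemma~\ref{lem:behrend} alone would give $Km^{3+o(1)}$, and $K=q^{10d}$. The idea is to draw one random list of polynomials, slightly longer than $M$, and let each label $l$ read most of it.

\begin{proof}
Let $\cC$ be a set of $M+2d$ \emph{positions}. It contains the triples $(\kappa,i,h)$ with $\kappa\in\{1,2\}$, $1\le i\le d$, and $1\le h\le g$, and we call $\kappa$ the \emph{kind} of such a position. The remaining positions have no kind. The label $l$ \emph{reads} every position except the $2d$ positions $(\kappa,i,l_i)$, so it reads exactly $M$ of them. We identify these $M$ positions with the coordinates of $\F^M$.

For each label $l$ and position $c$, let $\pi_{l,c}$ be a linear automorphism of $\cA$ that fixes the constant polynomials. We will choose these below. Given $\chi\in\cA^{\cC}$, put
\[
f_l(\chi)=(\pi_{l,c}\chi_c)_{c\text{ read by }l}\in\cA^M\,.
\]
Let $\sigma_\kappa(l,\chi)\in\F$ be the sum of the coefficients of $T^2$ in $\pi_{l,c}\chi_c$, over the positions $c$ of kind $\kappa$ that $l$ reads. Fix a nonzero additive homomorphism $\psi\colon\F\to\R/\Z$, and let $\eta_l(\chi)\in\Theta$ have coordinates $\alpha_x=\psi(x\sigma_1(l,\chi))$ and $\beta_u=\psi(u\sigma_2(l,\chi))$. Define
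\[
Y_l(\chi,\theta)=Y_{(\phi_l,f_l(\chi))}\big(\theta+\eta_l(\chi)\big)\,,\qquad Z(\chi,\theta)=\sum_lY_l(\chi,\theta)\,.
\]
We claim that for a suitable choice of the $\pi_{l,c}$, with $\chi$, $f$, and $\theta$ uniformly random,
\begin{equation}\label{eq:cancel}
\E_{\chi,\theta}Z(\chi,\theta)^{\otimes r}=\sum_l\E_{f,\theta}Y_{(\phi_l,f)}(\theta)^{\otimes r}\qquad(r=1,2,3)\,.
\end{equation}
Expand the left side. The terms in which all $r$ labels agree give the right side, since $f_l(\chi)$ is uniform and shifting $\theta$ does not change its distribution. We show that every other term averages to zero over $\chi$, for each fixed $\theta$.

By~\eqref{eq:entries}, each entry of $Y_l(\chi,\theta)$ is a linear combination of functions of the form
\[
F(\chi)=\big[f_l(\chi)(x)=v\big]\,\big[f_l(\chi)(y)=v'\big]\;e\Big(\psi\big(a_1\sigma_1(l,\chi)+a_2\sigma_2(l,\chi)\big)\Big)\,.
\]
Here the brackets are indicators, $v,v'\in\F^M$, $a_1=x-y$, and $a_1,a_2\in\F$ are not both zero. Call $(x,y,a_2)$ the \emph{type} of $F$. The polynomial $w=(T-x)(T-y)$ is monic and vanishes at $x$ and $y$, so adding a multiple of it does not disturb the indicators. This gives the one property of $F$ that we need:
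\begin{quote}
$(*)$\quad If $l$ reads a position $c$ of kind $\kappa$, and $z\in\F$, then adding $z\,\pi_{l,c}^{-1}(w)$ to $\chi_c$ multiplies $F(\chi)$ by $e(\psi(za_\kappa))$.
\end{quote}
Note that $e(\psi(za))$ averages to zero over $z\in\F$ whenever $a\ne0$.

First suppose that a product of two or three such functions involves exactly two labels. One of them, say $l$, occurs only once. Let $F$ be its factor, and let $l'$ be the other label. Choose $\kappa$ with $a_\kappa\ne0$, and $i$ with $l_i\ne l'_i$. The position $c=(\kappa,i,l'_i)$ is read by $l$ but not by $l'$. So changing $\chi_c$ affects only $F$, and by $(*)$ the product averages to zero.

Now suppose that the product is $F_1F_2F_3$, with three distinct labels $l^1,l^2,l^3$. Let $w^h$ and $a^h_\kappa$ be the data of $F_h$. Choose $\kappa$ with $a^1_\kappa\ne0$. Since $q\ge3$, there is a nonzero $b\in\F$ such that $a=ba^1_\kappa+a^2_\kappa+a^3_\kappa$ is nonzero. Call a position $c$ of kind $\kappa$ \emph{good} if all three labels read it and
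\[
\pi_{l^1,c}^{-1}(bw^1)=\pi_{l^2,c}^{-1}(w^2)=\pi_{l^3,c}^{-1}(w^3)\,.
\]
If $c$ is good, then by $(*)$, adding $z$ times this common polynomial to $\chi_c$ multiplies $F_1F_2F_3$ by $e(\psi(za))$. So the product averages to zero.

Choose the $\pi_{l,c}$ independently and uniformly at random. The automorphisms that fix the constants act transitively on the $q^3-q$ nonconstant polynomials. Each of the at least $(g-3)d$ positions of kind $\kappa$ read by all three labels is therefore good with probability more than $q^{-6}$, independently of the others. Whether a position is good depends only on the labels and the types, for which there are at most $g^{3d}q^9$ choices. The probability that some choice has no good position is at most
\[
g^{3d}q^9\exp\big(-(g-3)d/q^6\big)\le\exp\big(d\,(39\ln q-q^4+1)\big)<1\,.
\]
This proves~\eqref{eq:cancel}.

The matrix $Z(\chi,\theta)$ has only $K$ blocks, and we need $Km$ blocks to fill the space. Let $V\subseteq\F^{\cC}$ consist of the vectors $\tau$ with $\sum_h\tau_{(\kappa,i,h)}=0$ for all $\kappa$ and $i$. For every label $l$, restricting to the positions that $l$ reads is a bijection $V\to\F^M$. Regard $V$ as a subspace of $\cA^{\cC}$, made of constant polynomials. Since the $\pi_{l,c}$ fix the constants, the maps $f_l(\chi+\tau)$ for $\tau\in V$ are exactly the $m$ translates of $f_l(\chi)$. Hence the images of the maps $(\phi_l,f_l(\chi+\tau))$, over all $l$ and $\tau$, partition $\F^\nu$.

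Choose $\chi$ uniformly from a set of coset representatives for $V$. Independently, choose $(\theta_\tau)_{\tau\in V}$ as in Lemma~\ref{lem:behrend}, and put
\[
X=\sum_{\tau\in V}Z(\chi+\tau,\theta_\tau)\,.
\]
Then $X+p\id$ is a direct sum of $n/q$ projections of rank $j$, so it lies in $\Gr(k,n)$. Each $Z(\chi+\tau,\cdot)$ is simple, so Lemma~\ref{lem:behrend} and~\eqref{eq:cancel} give
\[
\E X^{\otimes r}=m\sum_l\E_{f,\theta}Y_{(\phi_l,f)}(\theta)^{\otimes r}=\frac nq\,\E_{l,f,\theta}Y_{(\phi_l,f)}(\theta)^{\otimes r}\,.
\]
The number of samples is $(q^{3(M+2d)}/m)\cdot m^{1+o(1)}=q^{6d}m^{3+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\lfloor(\nu-1)/(2g+8)\rfloor$ and $M=\nu-1-10d$. Then $M\ge2(g-1)d$ and $n=qKm$. By Lemma~\ref{lem:behrend}, the lines cost at most $n^{2+o(1)}$.

For a parabola $t+xa+x^2b$, let $t',a',b'$ be the components of $t,a,b$ in $\F^{10d+1}$. There are $O(Km^2)$ pairs $(a,b)$ for which $a'$ and $b'$ are linearly dependent. By Lemma~\ref{lem:behrend}, their parabolas cost at most $n^{3+o(1)}/K$.

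For each linearly independent pair $(a',b')$, fix a hyperplane $H\subset\F^{10d+1}$ that contains $b'$ but not $a'$. Group the remaining parabolas according to $a'$, $b'$, and the coset $t'+H$. There are $O(K^2)$ groups, and each is a family as in Lemma~\ref{lem:share}. Together they cost at most
\[
O(K^2)\cdot q^{6d}m^{3+o(1)}=n^{3+o(1)}q^{-4d}=n^{3-2/(g+4)+o(1)}\,.
\]
This dominates the other two costs, and $2/(g+4)>1/g=\delta$. Mixing these distributions over the choices of $Q$, of $U$, and of line or parabola gives~\eqref{eq:goal} with $O(n^{3-\delta})$ matrices.
\end{proof}

\section{Equal weights and better exponents}

The eigenvalues of a projection leave us no freedom. In this section we let the eigenvalues vary, and get much smaller designs in return.

View a unit vector $v\in\C^n\otimes\C^k$ as an $n\times k$ matrix, and let $\rho=vv^\dagger$ be its reduced density matrix. A finite multiset of unit vectors is a \emph{reduced 3-design} if every polynomial of degree at most three in $\rho$ has the same average over it as over the unit sphere. This is the condition of~\cite{GM17} for $t=6$, imposed only on the polynomials that are invariant under the unitary group of $\C^k$. For $k=n$ it is the notion of a mixed-state 3-design in~\cite{CGGZ}. Let $D(n,k)$ be the smallest size of a reduced 3-design.

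Put $Y=n\rho-\id$. Apply~\eqref{eq:haar} to lines in $\C^n\otimes\C^k$ and the matrix $A\otimes\id$. We find that a multiset is a reduced 3-design if and only if, for all traceless Hermitian $A$,
\begin{equation}\label{eq:states}
\E\tr AY=0\,,\qquad\E(\tr AY)^2=a_2\tr A^2\,,\qquad\E(\tr AY)^3=a_3\tr A^3\,,
\end{equation}
where
\[
a_2=\frac n{nk+1}\in\Big[\frac1{2k},\frac1k\Big]\,,\qquad 0<a_3=\frac{2n^2}{(nk+1)(nk+2)}\le\frac2{k^2}\,.
\]
When $k\ge n$, every traceless Hermitian $Y\succeq-\id$ comes from some unit vector.

We also recall a definition from~\cite[Definition~5.1]{CKSU}. Triples of subsets $(S_l,T_l,U_l)$ of a finite abelian group have the \emph{simultaneous triple product property} (STPP) if the equation
\[
(s-t')+(t-u')+(u-s')=0\,,
\]
with $(s,t')\in S_l\times T_l$, $(t,u')\in T_{l'}\times U_{l'}$, and $(u,s')\in U_{l''}\times S_{l''}$, forces $l=l'=l''$, $s=s'$, $t=t'$, and $u=u'$.

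\begin{theorem}\label{thm:states}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For every $k$, we have $R(\T_n)\le125\,D(n,k)$. If $k$ is large enough in terms of $n$, then $D(n,k)\le52\,R(\T_n)$.
\item[(b)] For every $\varepsilon>0$ there is a constant $c$ such that $D(n,k)=O(n^{\omega+\varepsilon})$ for all $k\ge n^c$.
\item[(c)] Suppose that a finite abelian group $H$ contains $K$ triples of $m$-element sets with the STPP, where $m\ge2$ and $K\le m$. Let $\tau=\log(|H|/K)/\log m$. For every $\varepsilon>0$ there is a constant $C$ such that $D(n,k)=O(n^{\tau+\varepsilon})$ for all $k\ge Cn$. In particular, there is an absolute constant $C$ such that $D(n,k)=O(n^{2.41})$ for all $k\ge Cn$.
\end{enumerate}
\end{theorem}

The proof measures how large the factors of a decomposition $\T_n=\sum_{i=1}^NA_i\otimes B_i\otimes C_i$ are. Let $h$ be the largest operator norm of a factor. Let $\beta$ be the least number such that $\sum_i|\inner{A_i}X|^2\le\beta|X|^2$ for all $X$, and likewise for the $B_i$ and the $C_i$. For $\lambda\ge1$, say that the decomposition is \emph{$\lambda$-balanced} if
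\begin{equation}\label{eq:balanced}
Nh^3\le\lambda n^2\qquad\text{and}\qquad\beta^3\le\lambda^2nN\,.
\end{equation}
Every decomposition is $\lambda$-balanced for some $\lambda$, and $\lambda$ is multiplicative under tensor products. If $n\le n'\le cn$, then taking the upper left corners of the factors turns a $\lambda$-balanced decomposition of $\T_{n'}$ into a $c^2\lambda$-balanced decomposition of $\T_n$.

\begin{lemma}\label{lem:complete}
There is an absolute constant $C_0$ with the following property. If $\T_n$ has a $\lambda$-balanced decomposition with $N$ terms, and $k\ge C_0\lambda^2n$, then $D(n,k)\le52N$.
\end{lemma}

\begin{proof}
Let $X$ be traceless and Hermitian. The real and imaginary parts of $\inner{A_i}X$ each have the form $\tr A'X$, where $A'$ is traceless and Hermitian, does not depend on $X$, and has $\|A'\|\le2h$. The same holds for $B_i$ and $C_i$. Take the real part of $\tr X^3=\sum_i\inner{A_i}X\inner{B_i}X\inner{C_i}X$. Each term becomes a sum of four products of real numbers, and to each product we apply
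\[
24xyz=(x+y+z)^3+(x-y-z)^3+(y-x-z)^3+(z-x-y)^3\,.
\]
We obtain $16N$ traceless Hermitian matrices $H_i$ such that, for all such $X$,
\[
\sum_i(\tr H_iX)^3=\tr X^3\,,\qquad\|H_i\|\le\frac{6h}{24^{1/3}}\le3h\,,\qquad\sum_i(\tr H_iX)^2\le\frac{144\beta}{24^{2/3}}|X|^2\le18\beta|X|^2\,.
\]

Since $N\ge n^2$, there is a multiple $N_1$ of $n^2-1$ with $N\le N_1\le2N$. Our design will have $s=48N+2N_1$ points, so $50N\le s\le52N$. Its matrices $Y$ are $2cH_i,-cH_i,-cH_i$ for each $i$, together with $N_1$ pairs $\pm Z$ chosen below. The first moment in~\eqref{eq:states} is then zero. The pairs contribute nothing to the third moment, which is correct if we take $c^3=a_3s/6\le18N/k^2$. By~\eqref{eq:balanced},
\[
\|2cH_i\|^3\le216c^3h^3=O(\lambda n^2/k^2)\,,
\]
which is at most $1$ if $C_0$ is large.

The $H_i$ contribute at most $3c^2\beta|X|^2/N$ to the second moment. By~\eqref{eq:balanced} again,
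\[
(3c^2\beta/N)^3=O(\lambda^2n/k^4)\,,
\]
which is at most $(2k)^{-3}\le a_2^3$ if $C_0$ is large. So the missing part of the second moment is $\inner X{LX}$ for some operator $L$ on traceless Hermitian matrices with $0\preceq L\preceq a_2\id$. Let $E_1,\dotsc,E_{n^2-1}$ be an orthonormal basis of this real vector space, and put
\[
Z_i=\sqrt{\frac{s(n^2-1)}{2N_1}}\;L^{1/2}E_i\,.
\]
Using each pair $\pm Z_i$ exactly $N_1/(n^2-1)$ times supplies the missing part.

It remains to make $\|Z_i\|\le1$. Choose the basis uniformly at random. For a unit vector $x\in\C^n$, the number $\bra x L^{1/2}E_i\ket x$ is the inner product of the random unit vector $E_i$ with a fixed vector of length at most $\sqrt{a_2}$. Its absolute value therefore exceeds $t\sqrt{a_2}$ with probability at most $2e^{-(n^2-1)t^2/2}$. Take a union bound over $i$ and over a $\frac14$-net of at most $9^{2n}$ vectors $x$, with $t=O(n^{-1/2})$. This gives a basis for which $\|L^{1/2}E_i\|=O(\sqrt{a_2/n})$ for all $i$. Then $\|Z_i\|=O(\sqrt{n/k})$, which is at most $1$ if $C_0$ is large.
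\end{proof}

\begin{lemma}\label{lem:stpp}
Let $H,K,m,\tau$ be as in Theorem~\ref{thm:states}(c), and let $\varepsilon>0$. There is a constant $\lambda$ such that every $\T_n$ has a $\lambda$-balanced decomposition with $O(n^{\tau+\varepsilon})$ terms.
\end{lemma}

\begin{proof}
The STPP is preserved by direct products~\cite[Lemma~5.4]{CKSU}. It also holds for the triples $(\{x\},\{0\},\{-x\})$, where $x$ runs over a subset of a cyclic group in which $x+x'=2x''$ forces $x=x'=x''$. Take the product of $r$ copies of the given family with $\lceil(m/K)^r\rceil$ such triples from Behrend's construction, and discard any excess. With $\mu=m^r$, we obtain exactly $\mu$ triples of $\mu$-element sets with the STPP, in a group $G$ of order $\mu^{1+\tau+o(1)}$ as $r\to\infty$. The STPP implies that the differences $s-t$ are distinct as $l$ and $(s,t)\in S_l\times T_l$ vary, and likewise for the other two pairs of sets. In particular, $|G|\ge\mu^3$.

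Number the elements of each set from $1$ to $\mu$. For a character $\chi$ of $G$, let $x_{l,\chi}\in\C^\mu$ have entries $\pm\chi(s)$ for $s\in S_l$. The signs are independent and random, and do not depend on $\chi$. Define $y_{l,\chi}$ and $z_{l,\chi}$ in the same way from $T_l$ and $U_l$. By the STPP and the orthogonality of characters,
\begin{equation}\label{eq:stpp}
\frac1{|G|}\sum_\chi\ket{x_{l,\chi}}\bra{y_{l,\chi}}\otimes\ket{y_{l',\chi}}\bra{z_{l',\chi}}\otimes\ket{z_{l'',\chi}}\bra{x_{l'',\chi}}=[l=l'=l'']\;\T_\mu\,.
\end{equation}
Let $X_\chi$ be the $\mu\times\mu$ matrix with columns $x_{l,\chi}$, and define $Y_\chi$ and $Z_\chi$ similarly. These have independent entries of mean zero and modulus one. Each therefore has norm at most $C_1\sqrt\mu$ except with probability $O(e^{-\mu})$, where $C_1\ge1$ is an absolute constant~\cite[Theorem~4.4.5]{vershynin}. For large $r$ we can fix the signs so that this bound holds for all $\chi$.

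Now take a $\lambda$-balanced decomposition of $\T_n$ with $N\ge\mu$ terms. Pad it with zeros and split it into $\lceil N/\mu\rceil$ batches of $\mu$ terms. For each batch $(A_l\otimes B_l\otimes C_l)_{l\le\mu}$ and each $\chi$, form the term $A'\otimes B'\otimes C'$, where
\[
A'=|G|^{-1/3}\sum_lA_l\otimes\ket{x_{l,\chi}}\bra{y_{l,\chi}}=|G|^{-1/3}(\id\otimes X_\chi)\Big(\sum_lA_l\otimes e_{ll}\Big)(\id\otimes Y_\chi)^\dagger\,,
\]
and $B'$ and $C'$ are defined cyclically. By~\eqref{eq:stpp}, this is a decomposition of $\T_{n\mu}$. Its number of terms $N'$ lies between $N|G|/\mu$ and $2N|G|/\mu$, and its factors have norm at most $h'=C_1^2\mu|G|^{-1/3}h$. Write an $n\mu\times n\mu$ matrix as $X=\sum_{s,t}X_{st}\otimes e_{st}$. Since the differences $s-t$ are distinct, Parseval's identity gives, for each batch,
\[
\sum_\chi|\inner{A'}X|^2=|G|^{1/3}\sum_{l,s,t}|\inner{A_l}{X_{st}}|^2\,.
\]
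Summing over the batches, and arguing in the same way for $B'$ and $C'$, we get $\beta'\le|G|^{1/3}\beta$. Therefore
\[
N'h'^3\le2C_1^6\lambda\,(n\mu)^2\qquad\text{and}\qquad\beta'^3\le\lambda^2(n\mu)N'\,,
\]
so the new decomposition is $2C_1^6\lambda$-balanced.

Start with the decomposition of $\T_1$ into $\mu$ terms whose factors all equal $\mu^{-1/3}$. It is $1$-balanced. Fix $L>1/\varepsilon$, and apply the step above $L$ times. We get a $(2C_1^6)^L$-balanced decomposition of $\T_{n'}$, where $n'=\mu^L$, and its number of terms is at most $\mu(2|G|/\mu)^L=(n')^{\tau+1/L+o(1)}$. Given a large $n$, take the least $r$ with $n'\ge n$. Then $n'\le m^Ln$, and we pass to corners. The finitely many smaller $n$ affect only the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Since $a_3\ne0$, the proof of Theorem~\ref{thm:algorithm} applies to~\eqref{eq:states}, and gives $R(\T_m)\le D(n,k)$ for $m=\lfloor n/3\rfloor$. As $n\le5m$, we have $R(\T_n)\le125R(\T_m)$. For the rest of (a), apply Lemma~\ref{lem:complete} to a shortest decomposition of $\T_n$.

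For (b), fix $n_0\ge2$ with $R(\T_{n_0})\le n_0^{\omega+\varepsilon}$. Tensor powers of a shortest decomposition, cut down to corners, give $n^{O(1)}$-balanced decompositions of $\T_n$ with $O(n^{\omega+\varepsilon})$ terms. Now apply Lemma~\ref{lem:complete}.

The first claim in (c) follows from Lemmas~\ref{lem:complete} and~\ref{lem:stpp}. For the second, we use the construction of Cohn, Kleinberg, Szegedy, and Umans~\cite[Section~6]{CKSU}, which is based on that of Coppersmith and Winograd~\cite{CW}. It gives $(27/4)^{r-o(r)}$ triples of $8^r$-element sets with the STPP in $(\Z/10\Z)^{3r}$. For large $r$ we have $K\le m$, and $\tau$ tends to $\log_8(4000/27)<2.404$.
\end{proof}

The constant $C$ in Theorem~\ref{thm:states}(c) is large, so that theorem does not cover the case $k=n$ of~\cite{CGGZ}. If we allow unequal weights, Theorem~\ref{thm:main} does.

\begin{corollary}
As $n$ runs over the powers of $4$, there is a probability distribution on $O(n^{3-\delta})$ unit vectors in $\C^n\otimes\C^n$ that satisfies~\eqref{eq:states}, where $\delta=4^{-10}$.
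\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $q=4$. With probability $1/2$, let $Y=\xi(4P-\id)/\sqrt3$ with $P$ drawn from the design in $\Gr(n/4,n)$. Otherwise, let $Y=\eta(2P-\id)$ with $P$ drawn from the design in $\Gr(n/2,n)$. By~\eqref{eq:haar}, the conditions~\eqref{eq:states} reduce to two equations, of the form $\xi^3=\sqrt3+o(1)$ and $\xi^2+\eta^2=2+o(1)$. For large $n$ they have a solution with $0<\xi<\sqrt3$ and $0<\eta<1$, so $Y\succeq-\id$.
\end{proof}

\section{Future directions}

\paragraph{How small can designs of subspaces be?}
For $k=n/3$ and $n$ a power of three, the smallest 3-design has size between $n^{\omega-o(1)}$ and $O(n^{3-\delta})$. We made no attempt to optimize $\delta$, but we do not expect tuning alone to close this gap. The designs of Theorem~\ref{thm:states}(c) are far smaller, and their points need only have bounded norm, where a projection must have exactly two eigenvalues.

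\begin{question}
Does $\Gr(n/3,n)$ have 3-designs with positive weights and size $n^{\omega+o(1)}$? Or does positivity force a larger exponent?
\end{question}

\paragraph{Other dimensions, and equal weights?}
Our blocks have density exactly $j/q$, and our coordinates form a vector space over $\F_q$. The weights are unequal, in part because the lines and the exceptional parabolas are treated separately. We expect a subcubic bound, with equal weights, whenever $k/n$ is bounded away from $0$ and $1$, but we have not proved this.

\paragraph{Smaller subspaces?}
Our saving $\delta$ tends to zero with the density $k/n$. The lower bound $\Omega(n^3/k)$ of Theorem~\ref{thm:algorithm} leaves room for much more.

\begin{question}
Is there a constant $\sigma<1$ for which $\Gr(\lfloor n^\sigma\rfloor,n)$ has 3-designs with positive weights and size $n^{3-\Omega(1)}$?
\end{question}

\end{document}
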